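# ON THE CAPACITY OF INDECOMPOSABLE FINITE-STATE CHANNELS

Claude

*Autonomous unpublished manuscript*

**Summary—** Eisenberg's conditions for achieving the capacity of a memoryless channel are extended to every indecomposable finite-state channel with a finite input alphabet, used without feedback. The input may be constrained, provided any two allowed words can be joined across a fixed gap. A stationary input of information rate $F$ achieves capacity exactly when each allowed word of length $n$, sent from the most favorable initial state, gives an output whose divergence from the stationary output is at most $nF+K$. The constant $K$ is explicit, does not depend on $n$, and is zero for an unconstrained memoryless channel. We deduce that the optimal output process is unique and absolutely regular (weak Bernoulli). We also show that a stationary input within $\varepsilon$ of capacity has $n$-letter output probabilities within $O((n\varepsilon)^\gamma)$ of the optimal ones in total variation, for every $0<\gamma<1/2$.

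---

Consider a channel with a finite input alphabet $A$, a finite set of states $S$, and a standard Borel output alphabet $B$. At each use, the output and the next state are drawn from a fixed law which depends on the input letter and the present state. There is no feedback. The input sequence must lie in a nonempty, closed, shift-invariant set $\Sigma\subseteq A^{\mathbb Z}$. The words occurring in $\Sigma$, including the empty word, are called *allowed*. Two assumptions are in force throughout.

**(I)** There are $\ell\ge0$ and $0<\delta\le 1$ such that each word $x\in A^\ell$ leads to some state $s^*(x)$ with probability at least $\delta$, whatever the initial state.

**(G)** There is $g\ge0$ such that, for any allowed words $x,x'$, some word $\omega$ of length $g$ makes $x\omega x'$ allowed.

Assumption (I) is indecomposability (Ref. 8, Theorem 4.6.3). It covers the trapdoor channel, and finite intersymbol interference with Gaussian noise. Assumption (G) covers all mixing sofic constraints, including the $(d,k)$ run-length constraints with $d<k$. For a memoryless channel we take $\ell=0$, $\delta=1$, and in the absence of a constraint we take $g=0$.

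A *stationary input* is a shift-invariant probability $\mu$ on $\Sigma$. Starting the channel in the remote past gives a stationary output $\nu$. We write $\mu_n,\nu_n$ for the laws of $n$ consecutive letters. The problem is to find a stationary input which maximizes

$$F(\mu)=\lim_{n\to\infty}\frac1n I(X_1,\ldots,X_n;Y_1,\ldots,Y_n). \tag{1}$$

The maximum is the capacity $C$. Logarithms are natural, $h$ is the binary entropy function, and $\|\cdot\|$ is the total variation distance (the supremum over events). For $x\in A^n$, let $P_{x,s}$ be the law of the output word when $x$ is sent from state $s$. We put

$$d_\nu(x)=\min_{s\in S}D(P_{x,s}\,\|\,\nu_n), \tag{2}$$

$$a=\log|A|,\quad b=\log|S|,\quad \tau=\frac\ell\delta,\quad \kappa=b+a\tau+\frac{h(\delta)}\delta,\quad K=3ga+10\kappa. \tag{3}$$

For a discrete, unconstrained, memoryless channel with independent, identically distributed input letters, Theorem 1 of Eisenberg (Ref. 7; see also Ref. 8, Theorem 4.5.1) says that $\mu$ is optimal exactly when

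$$d_\nu(x)\le nF(\mu)\qquad\text{for all } n \text{ and all allowed } x\in A^n. \tag{4}$$

Equality then holds for the words that are used. Eisenberg deduced that the optimal output is unique and positive. Kemperman (Ref. 11) extended this theory to arbitrary alphabets. Topsøe's identity (Ref. 16) makes the uniqueness quantitative, and Ref. 5 gives refinements.

For channels with memory, these results apply to each fixed block length. They do not characterize the solutions of (1), because the marginals of an optimal stationary input need not be optimal for their block length. Breiman (Ref. 3) proved that an optimal ergodic input exists for finite-memory channels, and Ref. 4 treats approximation by Markov inputs. Divergences from a test process give upper bounds on the capacity of finite-state channels (Ref. 9). Necessary and sufficient conditions have been obtained by dynamic programming for certain channels with feedback (Refs. 12, 15). We know of no earlier necessary condition of the type (4) for the general problem (1), even with an error $o(n)$.

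Two difficulties arise. First, $F$ is affine: the block information of a mixture of two inputs exceeds the corresponding average by an amount between $0$ and $\log2$. Differentiating along segments therefore gives no condition on individual words, and there is no strict concavity from which to obtain uniqueness.

Second, (4) is false in general. Take the noiseless binary channel with the word $11$ forbidden. Here $C=\log\varphi$, where $\varphi$ is the golden ratio, and the only optimal input is the Markov chain of maximal entropy (Ref. 14). An allowed word of length $n$ which begins and ends with $1$ has probability $\varphi^{1-n}/(1+\varphi^2)$, so that

$$d_\nu(x)=nC+\log\sqrt5 .$$

Our main result is that the violation is always bounded in this way.

**Theorem 1:** Assume (I) and (G). Let $\mu$ be a stationary input with output $\nu$, and let $\bar d_n$ be the maximum of $d_\nu(x)$ over allowed words of length $n$. The following are equivalent:

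$$F(\mu)=C; \tag{5a}$$

$$\bar d_n\le nF(\mu)+K\quad\text{for every } n\ge1; \tag{5b}$$

$$\liminf_{n\to\infty}\ \bar d_n/n\le F(\mu). \tag{5c}$$

When they hold,

$$\sum_x\mu_n(x)\,\big|d_\nu(x)-nC\big|\le3K\quad\text{for every } n. \tag{6}$$

Whether or not they hold,

$$\bar d_n-nF(\mu)\ge n\,(C-F(\mu))-4\kappa. \tag{7}$$

The proof is given in the appendix.

Thus the violation of (4) either never exceeds $K$ or grows at least linearly. For an unconstrained memoryless channel $K=0$. Then (5b) is (4), and (6) is the equality for words that are used, so Eisenberg's theorem is recovered exactly. For a noiseless channel, (5b) is the lower Gibbs bound $\mu_n(x)\ge e^{-nC-K}$ familiar from Bowen's work (Ref. 1).

The sufficiency of (5b) or (5c) is a form of the known divergence bound on capacity. The new part is necessity. We prove it by inserting a single copy of $x$ at a random place in a long optimal input, so that the place itself carries information. The use of position to convert a divergence into information is borrowed from Verdú's treatment of capacity per unit cost (Ref. 17).

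To draw consequences we need a standard tool, Doeblin's coupling. Fix a reference state $s^\circ$. For a law $p$ on input words of a given length, let $J(p)$ be the mutual information between the word and its output from $s^\circ$. The function $J$ is concave and continuous. Given a measurable $f:B^n\to[0,1]$ and $L\ge n$, put

$$G_L(y)=\sum_{t=0}^{L-n}f(y_{t+1},\ldots,y_{t+n}),\qquad v_L(x)=\int G_L\,dP_{x,s^\circ}. \tag{8}$$

**Lemma 1:** Let $X$ be a random word of length $L$ with law $p$. Let $S_0,S_0'$ be initial states, jointly distributed with $X$ in any manner, and let $Y,Y'$ be the resulting outputs.

(a) The two runs can be coupled so that their outputs and states agree after a random time $T$ which is independent of $(X,S_0,S_0')$. The law of $T$ depends only on $\ell$ and $\delta$, and $ET=\tau$.

(b) $|I(X;Y)-J(p)|\le\kappa$.

(c) $|E[G_L(Y)\mid X,S_0]-v_L(X)|\le\tau$, and $E\,(G_L(Y)-v_L(X))^2\le2L(n+\tau)+\tau^2$.

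A proof is included in the appendix. We write $\rho_j=\Pr(T>j)$.

Let $\nu$ be any output process and $\mu'$ any stationary input, with output $\nu'$. Draw $X$ from $\mu'_n$ and send it from a state $s(X)$ which attains the minimum in (2). Call the output $\tilde Y$ and its law $\tilde\nu_n$. By Lemma 1(a), $\tilde\nu_n$ and $\nu'_n$ can be coupled to agree after time $T$. Topsøe's identity, Lemma 1(b) and inequality (12) of the appendix give

$$\sum_x\mu'_n(x)\,d_\nu(x)=I(X;\tilde Y)+D(\tilde\nu_n\|\nu_n)\ \ge\ nF(\mu')-4\kappa+D(\tilde\nu_n\|\nu_n). \tag{9}$$

If $\nu$ is the output of an optimal input, Theorem 1 now yields

$$D(\tilde\nu_n\|\nu_n)\le n\,(C-F(\mu'))+2K. \tag{10}$$

**Theorem 2 (The optimal output process):** Assume (I) and (G).

(a) All stationary inputs achieving capacity have the same output $\nu^*$, and $\nu^*$ is ergodic.

(b) If an event depending on finitely many outputs has positive probability under some stationary input, then it has positive $\nu^*$-probability.

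(c) Under $\nu^*$ we have $I(Y_{\le0};Y_{>0})\le2K$. Moreover $\nu^*$ is absolutely regular: the total variation distance $\beta(j)$ between the law of $(Y_{\le0},Y_{>j})$ and the product of its two marginals tends to zero.

*Proof of (a) and (b):* Fix $f$ as in (8). Under any stationary output, $G_L/L$ converges almost surely to an invariant function $\bar f$.

Let $\mu,\mu'$ both be optimal. We claim that there are no $c_1<c_2$ with $\bar f\le c_1$ almost surely under $\nu$ and $\bar f\ge c_2$ almost surely under $\nu'$. If there were, the event $E_L=\{G_L/L>(c_1+c_2)/2\}$ would satisfy $\nu_L(E_L)\to0$. It would also satisfy $\tilde\nu_L(E_L)\to1$, since the coupling changes $G_L$ by at most $T$. Then

$$D(\tilde\nu_L\|\nu_L)\ge\tilde\nu_L(E_L)\log\frac1{\nu_L(E_L)}-\log2\to\infty,$$

which contradicts (10).

By Lemma 1(c), $v_L(X)/L\to\bar f(Y)$ in probability. Hence $\bar f(Y)=\psi(X)$ almost surely, for some almost surely invariant function $\psi$ of the input. Suppose $\psi$ is not constant under an optimal $\mu$. Choose $c_1<c_2$ such that $\{\psi\le c_1\}$ and $\{\psi\ge c_2\}$ have positive probability. Conditioning on these events gives two stationary inputs, and both are optimal because $F$ is affine. This contradicts the claim.

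So $\bar f$ is constant for every $f$, and every optimal output is ergodic. The claim then shows that two optimal outputs give the same integral to every $f$. This proves (a).

For (b), let $\nu'_n(E)>0$ and choose $j$ with $\rho_j<\nu'_n(E)$. Under $\tilde\nu_{j+n}$ the last $n$ outputs lie in $E$ with positive probability. The divergence in (10) is finite, so $\nu^*_n(E)>0$. ∎

Part (c) is proved in the appendix. For noiseless channels, (a) is the uniqueness of the measure of maximal entropy (Refs. 1, 14), and our argument follows Bowen in passing from a bound on words to uniqueness.

Optimal inputs can still differ, for instance when two letters act identically. Suppose, however, that the channel is memoryless and that the output laws of its letters are linearly independent. Their tensor products are then linearly independent as well, so $\nu_n$ determines $\mu_n$. Such a channel has exactly one optimal stationary input under every constraint satisfying (G). An example is the binary symmetric channel with any crossover probability other than $1/2$.

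Next consider the dual problem of choosing an output law to minimize $\max_x d_\nu(x)$ over allowed words of length $n$. By (9), its value is at least $nC-4\kappa$. Theorem 1 therefore says that the marginals of the single process $\nu^*$ solve all these problems at once, each to within $2K$.

A numerical method supplies only a nearly optimal input, and one wants to know how well its output approximates $\nu^*$.

**Theorem 3 (Stability of the optimal output):** Assume (I) and (G), and let $0<\gamma<1/2$. There is a constant $c_\gamma$, depending only on $\gamma$, the channel and the constraint, such that for every stationary input $\mu$, with output $\nu$, and every $n\ge1$,

$$\|\nu_n-\nu_n^*\|\le c_\gamma\,\big[n\,(C-F(\mu))\big]^\gamma. \tag{11}$$

No exponent above $1/2$ is possible in general. On the noiseless binary channel, independent letters with probabilities $\frac12\pm t$ have $\|\nu_1-\nu_1^*\|=t$ and $C-F\sim2t^2$.

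The exponent $1/2$ itself is known for unconstrained memoryless channels, by Topsøe's identity and Pinsker's inequality. It is also known, for fixed $n$, for noiseless channels with a mixing constraint of finite type (Ref. 10; see also Ref. 6). We have not proved it for all channels satisfying (I) and (G), and our proof gives no explicit value of $c_\gamma$. Both questions are left open.

## APPENDIX

*Proof of Lemma 1:* If $\ell=0$ there is only one state, and (a) and (b) hold with $T=0$. Otherwise, prolong $X$ by a fixed letter and divide it into blocks of length $\ell$.

By (I), the joint law of a block's outputs and its final state is a mixture of two laws with weights $\delta$ and $1-\delta$, where under the first law the final state is $s^*$ of that block. Select the component by independent coins, using the same coins in both runs. Let $T$ be the end of the first block in which the first component is selected. The two runs are then in the same state, and we let them coincide from that time on. Since $T/\ell$ is geometric, $ET=\tau$ and $H(T)=h(\delta)/\delta$. This proves (a).

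Given $T=t$, the state at time $t$ is a function of $X_{\le t}$. Hence $Y_{\le t}$ is conditionally independent of $(X,Y_{>t})$ given $(X_{\le t},S_0)$, and the latter pair has entropy at most $at+b$. Therefore

$$I(X;Y)\le I(X;Y\mid T)\le I(X;Y_{>T}\mid T)+a\tau+b.$$

Since $Y_{>T}=Y'_{>T}$, the first term on the right is at most $I(X;Y'\mid T)\le I(X;Y')+H(T)$. Thus $I(X;Y)\le I(X;Y')+\kappa$. Taking either initial state to be $s^\circ$ proves (b).

The coupling changes at most $T$ terms of $G_L$, which gives the first part of (c). For the second part, condition on $(X,S_0)$. Fewer than $2nL$ ordered pairs of terms of $G_L$ have overlapping windows. Two terms whose windows are separated by $j\ge0$ letters have covariance at most $\rho_j$, by (a) applied at the end of the earlier window. As $\sum_j\rho_j=\tau$, the conditional variance is at most $2L(n+\tau)$. Adding the squared bias proves (c). ∎

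Part (a) also shows that the limit defining the stationary output exists and does not depend on the starting state.

**Lemma 2:** Let a random word $X$ be sent from an initial state $S_0$ jointly distributed with it.

(a) If $X$ is cut at fixed places into pieces with laws $p_1,\ldots,p_r$, then $I(X;Y)\le\sum_i(J(p_i)+3\kappa)$.

(b) If $X$ contains, on fixed disjoint intervals, independent subwords with laws $p_1,\ldots,p_r$, then $I(X;Y)\ge\sum_i(J(p_i)-\kappa)$.

*Proof:* Let $X^i$ be the $i$th piece, $Y^i$ its output, and $S^i$ the state just before it. For (a), put $Z_i=(Y^i,S^{i+1})$, where $S^{r+1}$ is the final state. The chain rule gives

$$I(X;Y)\le\sum_iI(X,S_0,Z_{<i};Z_i)=\sum_iI(X^i,S^i;Z_i)\le\sum_i\big(I(X^i;Y^i)+2b\big).$$

For (b), independence gives $I(X;Y)\ge\sum_iI(X^i;Y)\ge\sum_iI(X^i;Y^i)$. In both cases apply Lemma 1(b), and note that $b\le\kappa$. ∎

By (a), the sequence $J(\mu_n)+6\kappa$ is subadditive. With Lemma 1(b), this shows that the limit (1) exists and equals $\lim J(\mu_n)/n$. Cutting a word of length $rn$ into $r$ equal pieces and letting $r\to\infty$ gives

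$$J(\mu_n)\ge nF(\mu)-3\kappa. \tag{12}$$

The next lemma turns a block input into a stationary one. Its averaging argument is that of Misiurewicz (Ref. 13).

**Lemma 3:** For each law $p$ on allowed words of length $L\ge1$ there is a stationary input $\mu$, with output $\nu$, such that

$$(L+g)F(\mu)\ge J(p)-\kappa,\qquad \Big|(L+g)\int f\,d\nu_n-E_p\,v_L\Big|\le n+g+\tau \tag{13}$$

for all $n\le L$ and all measurable $f:B^n\to[0,1]$.

*Proof:* Using (G) from left to right, join $r$ independent words of law $p$ into an allowed word of length $N=r(L+g)-g$. Let $\bar p_{r,j}$ be the average of the laws of its subwords of length $j$. Along a subsequence of $r$, these averages converge for every $j$. The limits are consistent, shift-invariant and carried by allowed words, so they are the marginals of a stationary input $\mu$.

Cut the word into pieces of length $j$ and at most two shorter end pieces, and average over the $j$ possible offsets. Both parts of Lemma 2 and the concavity of $J$ give

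$$r\,(J(p)-\kappa)\le I(X;Y)\le\frac Nj\big(J(\bar p_{r,j})+3\kappa\big)+2(ja+3\kappa).$$

Divide by $N$, let $r\to\infty$ along the subsequence, and then let $j\to\infty$. This proves the first inequality.

Up to an error $\rho_j$, the expectation of $f$ on a window is a fixed linear function of the law of the $j+n$ input letters ending with that window. Hence $EG_N/N\to\int f\,d\nu_n$ along the subsequence. At most $r(n+g)$ windows fail to lie within one of the $r$ words, so Lemma 1(c) gives $|EG_N-rE_pv_L|\le r(n+g+\tau)$. The second inequality follows. ∎

**Corollary 1:** The maximum in (1) is attained. Every law $p$ on allowed words of length $L$ satisfies

$$J(p)\le(L+g)C+\kappa. \tag{14}$$

Moreover $C=\lim_L\max_pJ(p)/L$, which is the usual formula for capacity.

*Proof:* By (12), $F(\mu)=\inf_n(J(\mu_n)+3\kappa)/n$. So $F$ is upper semicontinuous on the compact set of stationary inputs, and attains its maximum. Lemma 3 gives (14). The last assertion follows from (12) and (14). ∎

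*Proof of Theorem 1:* Taking $\mu'$ optimal in (9) gives (7). Hence (5c) implies (5a). Clearly (5b) implies (5c).

Now assume (5a), and fix an allowed word $x$ of length $n$. Let $U$ be uniform on $\{0,\ldots,k-1\}$. Given $U=t$, draw independent words $X'$ and $X''$ with laws $\mu_t$ and $\mu_{k-t}$. Use (G) twice to form an allowed word

$$X=X'\,\omega\,x\,\omega'\,X''$$

of length $N=k+n+2g$, and send it from $s^\circ$.

By (14), $I(X;Y)\le(N+g)C+\kappa$. By Lemma 2(b) and (12), $I(X;Y\mid U)\ge kC-8\kappa$. Since $U$, $X$, $Y$ form a Markov chain,

$$I(U;Y)=I(X;Y)-I(X;Y\mid U)\le(n+3g)C+9\kappa. \tag{15}$$

The right side does not depend on $k$.

Let $W_t=(Y_{t+g+1},\ldots,Y_{t+g+n})$, and let $U'$ be a copy of $U$ independent of everything else. Apply the data-processing inequality to the map which selects the window $t$ from the pair $(t,y)$. It gives

$$D\big(\operatorname{law}(W_U)\,\big\|\,\operatorname{law}(W_{U'})\big)\le I(U;Y). \tag{16}$$

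The window $W_U$ is the response to $x$. Its law is therefore $\sum_s\sigma_k(s)P_{x,s}$ for some probability vector $\sigma_k$ on $S$. Pass to a subsequence on which $\sigma_k\to\sigma$.

Fix $j$. Except for a proportion at most $2(j+n+g)/k$ of the values of $(U,U')$, the window $W_{U'}$ lies within the interval occupied by $X'$ or by $X''$, and is preceded there by at least $j$ letters. For those values its conditional law is within $\rho_j$ of $\nu_n$, by Lemma 1(a). That lemma permits the initial state to depend on the word, so the choice of $\omega$ and $\omega'$ does no harm. Letting $k\to\infty$ and then $j\to\infty$ shows that $\operatorname{law}(W_{U'})\to\nu_n$ in total variation.

Divergence is lower semicontinuous, so (15) and (16) give

$$D\Big(\sum_s\sigma(s)P_{x,s}\,\Big\|\,\nu_n\Big)\le(n+3g)C+9\kappa.$$

The average $\sum_s\sigma(s)D(P_{x,s}\|\nu_n)$ exceeds the left side by the mutual information between the state and the output, which is at most $b\le\kappa$. Since $C\le a$, we obtain $d_\nu(x)\le nC+K$. This is (5b).

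Finally, put $\xi=d_\nu(X)-nC$, with $X$ drawn from $\mu_n$. We have $\xi\le K$, and (9) with $\mu'=\mu$ gives $E\xi\ge-4\kappa$. Hence $E|\xi|=2E\xi^+-E\xi\le3K$, which is (6). ∎

*Proof of Theorem 2(c):* Take an optimal stationary input. Let $X$ be its first $2N$ letters, and let $Y^1,Y^2$ be the two halves of the corresponding output. The chain rule gives

$$I(Y^1;Y^2)=I(X;Y^1)+I(X;Y^2)-I(X;Y^1,Y^2)+I(Y^1;Y^2\mid X).$$

Each half of the output depends on $X$ only through its own input and initial state. By Lemma 1(b) and (14), each of the first two terms is therefore at most $(N+g)C+2\kappa+b$. By Lemma 1(b) and (12), $I(X;Y^1,Y^2)\ge2NC-4\kappa$. The last term is at most $b$, because the halves are independent given $X$ and the state between them. The total is at most $2ga+11\kappa\le2K$. Stationarity and the limit $N\to\infty$ give $I(Y_{\le0};Y_{>0})\le2K$.

Now read the channel in blocks of $q$ letters. The new channel satisfies (I). It satisfies (G) too, since a gap can be lengthened by first prolonging the left word. By Corollary 1 its capacity is $qC$, so our input remains optimal. Theorem 2(a) then shows that $\nu^*$ is ergodic under every positive power of the shift.

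The remaining argument is of a known kind in the theory of mixing (see Ref. 2). If $\alpha$ is a finite partition measurable with respect to the past tail field $\bigcap_j\sigma(Y_{\le-j})$, then

$$H(\alpha)=\lim_jI(\alpha;Y_{-j+1},\ldots,Y_j)\le I(Y_{\le0};Y_{>0})\le2K.$$

So the tail field has an atom. The shift permutes the finitely many atoms of that same measure, and some power of the shift fixes the atom. Its measure is therefore one, and the tail field is trivial.

Since the mutual information is finite, the joint law of past and future has a density $\Lambda$ with respect to the product of the marginals. Taking expectations under that product,

$$2\beta(j)=E\,\big|E[\Lambda\mid Y_{\le-j},Y_{>0}]-1\big|.$$

For any integrable $\Lambda'$ we have $E[\Lambda'\mid Y_{\le-j},Y_{>0}]\to E[\Lambda'\mid Y_{>0}]$ in $L^1$. Indeed, for a bounded function of the past times a bounded function of the future, this follows from the reverse martingale theorem and tail triviality, and sums of such products are dense. As $E[\Lambda\mid Y_{>0}]=1$, we conclude that $\beta(j)\to0$. ∎

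*Proof of Theorem 3:* Fix $n$ and a measurable $f:B^n\to[0,1]$. Let $\mu^*$ be an optimal input, and put

$$u(\mu)=\int f\,d\nu_n-\int f\,d\nu^*_n,\qquad M(\varepsilon)=\sup\{|u(\mu)|:\ C-F(\mu)\le\varepsilon\}.$$

The function $M$ is nondecreasing and at most $1$. Mixing $\mu$ and $\mu^*$ with weights $1/\theta$ and $1-1/\theta$ shows that $M(\theta\varepsilon)\le\theta M(\varepsilon)$ for $\theta\ge1$. We shall compare $M(1/(kL))$ with $M(1/L)$. Below, $c$ denotes constants which depend only on the quantities in (3) and on $g$. In particular they do not depend on $n$, $f$, $k$, $L$ or $\mu$.

Let $L\ge\max(2n,g)$, and define

$$R=LM(1/L)+\sqrt{nL},\qquad V=\frac{G_L-(L-n+1)\int f\,d\nu_n^*}{R},\qquad w(x)=\int V\,dP_{x,s^\circ}.$$

Stationarity and Lemma 1(c) give, for every stationary input,

$$E_\mu V=\frac{(L-n+1)\,u(\mu)}R,\qquad E_\mu\,(V(Y)-w(X))^2\le c. \tag{17}$$

*Step 1: a block input with a large mean of $w$ loses information.* For a law $p$ on allowed words of length $L$, put $\Delta(p)=(L+g)C+\kappa-J(p)$. This is nonnegative by (14). Lemma 3 supplies a stationary input $\mu'$ with

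$$C-F(\mu')\le\Delta(p)/L,\qquad |R\,E_pw-(L+g)u(\mu')|\le2(n+g)+\tau.$$

Now $|u(\mu')|\le(1+\Delta(p))M(1/L)$, while $L+g\le2L$ and $R\ge n$. Therefore

$$|E_pw|\le c+2\Delta(p). \tag{18}$$

*Step 2: a nearly optimal input seldom uses such blocks.* Let $C-F(\mu)=\varepsilon$. Let $\mathcal E$ be a set of words with $\pi=\mu_L(\mathcal E)>0$, and let $p=\mu_L(\cdot\mid\mathcal E)$. Send a word of law $\mu_{rL}$ from $s^\circ$, divide it into $r$ blocks of length $L$, and mark the blocks which lie in $\mathcal E$. The pattern $\Theta$ of marks has entropy at most $rh(\pi)$, so

$$J(\mu_{rL})\le rh(\pi)+I(X;Y\mid\Theta).$$

Given a pattern with $m$ marks, cut the word into the $m$ marked blocks and at most $m+1$ runs of unmarked blocks. Apply Lemma 2(a), and bound the contribution of each run by (14). The conditional laws of the marked blocks, averaged over places and patterns, give $p$. By concavity their values of $J$ therefore contribute at most $r\pi J(p)$ in expectation. Dividing by $r$ and letting $r\to\infty$, we find

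$$LF(\mu)\le h(\pi)+(1-\pi)LC+\pi\,(gC+7\kappa)+\pi J(p).$$

Thus $\pi\Delta(p)\le L\varepsilon+c\pi+h(\pi)$.

Take $\mathcal E=\{w>z\}$ with $z\ge0$. By (18) and $h(\pi)\le\pi\log(e/\pi)$,

$$E_\mu(w-z)^+\le2L\varepsilon+\pi\big(c-z+2\log(e/\pi)\big)\le2L\varepsilon+ce^{-z/2}.$$

The last step maximizes over $\pi$, and the resulting bound is trivial if $\pi=0$. The same argument applies to $-w$, so

$$E_\mu(|w|-z)^+\le4L\varepsilon+ce^{-z/2}. \tag{19}$$

For $\mu^*$ we have $\varepsilon=0$. Integrating (19) over $z$ bounds $E_{\mu^*}w^2$, and then (17) gives $E_{\mu^*}V^2\le c$.

Let $k\ge2$ be an integer, and let $\hat V$ be $V$ clipped to $[-\sqrt k,\sqrt k]$. If $C-F(\mu)\le1/(kL)$, then (17) and (19) give

$$E_\mu|V-\hat V|\le E_\mu\big(|w|-\tfrac12\sqrt k\big)^++E_\mu\big(|V-w|-\tfrac12\sqrt k\big)^+\le\frac c{\sqrt k}. \tag{20}$$

*Step 3: comparison with the optimal output over $k$ blocks.* Since $E_{\mu^*}V=0$, (20) gives $|E_{\mu^*}\hat V|\le c/\sqrt k$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

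$$E_{\mu^*}\exp(\pm\hat V/\sqrt k)\le1+c/k.$$

Divide an output word of length $N=2kL$ into $2k$ blocks of length $L$. Let $\Phi$ be the sum of $\hat V/\sqrt k$ over the even-numbered blocks, so that $|\Phi|\le k$. Under $\nu^*$, the joint law of these blocks is within $k\beta(L)$ of the product of their marginals.

By Theorem 2(c) there is an integer $L_*\ge\max(1,g)$, depending on $k$ but not on $n$ or $f$, such that $ke^k\beta(L)\le1$ and $2k\rho_L\le1$ whenever $L\ge L_*$. For such $L$,

$$\int e^{\pm\Phi}\,d\nu^*_N\le(1+c/k)^k+1,$$

and the right side is bounded independently of $k$.

Let $C-F(\mu)\le1/(kL)$, and apply (10) with $\mu$ in the role of $\mu'$. The Donsker–Varadhan inequality gives

$$\pm\int\Phi\,d\tilde\nu_N\le D(\tilde\nu_N\|\nu_N^*)+\log\int e^{\pm\Phi}\,d\nu_N^*\le c.$$

The function $\Phi$ ignores the first $L$ outputs. Replacing $\tilde\nu_N$ by the true output of $\mu$ therefore changes its integral by at most $2k\rho_L\le1$. The new integral is $\sqrt k\,E_\mu\hat V$. Together with (20), this shows that $|E_\mu V|\le c/\sqrt k$. By (17) and $L-n+1\ge L/2$,

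$$M\Big(\frac1{kL}\Big)\le\frac{c_0}{\sqrt k}\left(M\Big(\frac1L\Big)+\sqrt{\frac nL}\right)\qquad\text{for } L\ge\max(2n,L_*), \tag{21}$$

where $c_0$ does not depend on $k$.

*Step 4: iteration.* Choose $k$ so large that $(c_0+1)k^{-1/2}\le k^{-\gamma}$. Put $L_j=2nL_*k^j$ and $m_j=M(1/L_j)+k^{-j/2}$. Then $m_0\le2$, and (21) gives $m_{j+1}\le k^{-\gamma}m_j$. Hence $M(1/L_j)\le2k^{-j\gamma}$.

If $1/L_{j+1}<\varepsilon\le1/L_j$, it follows that

$$M(\varepsilon)\le2\,(2kL_*\,n\varepsilon)^\gamma.$$

This bound is trivial for $\varepsilon>1/L_0$, and it holds at $\varepsilon=0$ by monotonicity. Neither $k$ nor $L_*$ depends on $n$ or $f$. Taking the supremum over indicator functions $f$ proves (11). ∎
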